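# Distributional synthetic controls for nonlinear diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article identifies counterfactual distributions from repeated cross-sections when individual outcomes follow a reflected diffusion with unknown nonlinear drift and volatility. Both functions may change arbitrarily from one period to the next. They differ between units through $r$ unobserved factors, so no two units need share a law of motion. We prove that $2r+1$ control units and two pre-treatment cross-sections identify the law of motion of every unit, including the counterfactual one of the treated unit. The loadings must satisfy the Anderson–Rubin condition, and models are required to satisfy a rank condition that the true model meets almost surely. The result holds for almost all initial distributions and needs neither rank invariance nor a pre-treatment match of distributions. With $2r$ controls it fails on an open set, even for known loadings. The counterfactual is also a Lipschitz function of the observed distribution functions at the true model. This gives the rate $n^{-1/2}$ in the 2-Wasserstein distance and finite-sample confidence sets of that radius.

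## 1 Introduction

Synthetic controls (Abadie and Gardeazabal 2003; Abadie, Diamond and Hainmueller 2010) predict the untreated outcome of a unit by a weighted average of other units. Gunsilius (2023) extends the idea to entire distributions by averaging quantile functions. He shows that this is valid when the causal model preserves Wasserstein distances between units up to scale.

One motivation given in the arXiv version of that article is that realistic processes, such as stochastic differential equations with nonlinear drift, do not move quantiles linearly. Such equations are standard models of income and wealth. However, they generally do not preserve Wasserstein distances either. Section 6 shows that quantile averaging can be badly biased under Brownian motion despite a perfect pre-treatment fit. This leaves open whether finitely many control units can reveal the counterfactual distribution under these dynamics.

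We show that they can, and we determine how many are needed. The idea is to place the classical factor model on drift and volatility. The synthetic control is then a weighted average of laws of motion, applied to the treated unit's own distribution. The difficulty is that no law of motion is observed. In each period a unit has two unknown functions and supplies only one new distribution, and the loadings that link the units are unknown as well.

There are three results. Theorem 1 gives global identification from $2r+1$ controls. Theorem 2 shows that $2r$ controls do not suffice. Theorem 3 bounds the error in the counterfactual by a multiple of the error in fitting the observed distributions. This inequality takes over the role of the isometry assumption.

Three strands of work are close to ours.

The first develops distributional versions of synthetic controls and difference-in-differences. It uses monotone production functions (Athey and Imbens 2006), isometries with group heterogeneity (Chen and Feng 2023), mixtures (Liu 2026), distribution regression (Wied 2026), functional outcomes (Okano and Kurisu 2026) or parallel transport (Saidi et al. 2026). These models do not cover unknown unit-specific diffusions.

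The second identifies a single diffusion. Hansen, Scheinkman and Touzi (1998) and Gobet, Hoffmann and Reiß (2004) use observed transitions. Guan et al. (2025) identify a gradient drift and a constant volatility from a continuum of marginals, and from three marginals within a countable class. See arXiv:2612.19814 for further results on time marginals.

The third recovers parabolic equations from initial and final data (Isakov 1991; Choulli and Yamamoto 1996; Lin and Lin 2026). Closest is Kaltenbacher and Rundell (2019), who recover two coefficients from two experiments when the horizon is long and a Wronskian does not vanish.

To our knowledge, none of these works treats different equations linked by unknown loadings. We borrow the Fredholm viewpoint of the third strand, a fixed-point map of Kaltenbacher and Rundell, and the dimension counting of Sauer, Yorke and Casdagli (1991). The step that yields the exact threshold for all coefficients is a rigidity lemma for diffusions whose transition operators differ by finite rank.

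## 2 A factor model for laws of motion

### 2.1 The classical and the quantile model

Unit $j=1$ is treated and units $j=2,\dots,J+1$ are controls. The classical model writes an untreated aggregate outcome as $\mu_j^\top w_t$ plus noise, with loadings $\mu_j\in\mathbb R^r$ and factors $w_t$. Weights with $\mu_1=\sum_{j\ge2}\lambda_j\mu_j$ then remain valid over time. The quantile method applies fixed weights to the quantile functions $F_{jt}^{-1}$ instead.

### 2.2 The diffusion setting

Cross-sections are taken at dates $t=0,1,\dots,T$, and treatment begins after date $1$. Let $F_{jt}$ be the distribution function of untreated outcomes. It is observed except when $j=1$ and $t\ge2$, where it is the counterfactual of interest.

During period $t$, that is, for $s\in(t-1,t]$, untreated outcomes in unit $j$ follow
$$dY_s=b_{jt}(Y_s)\,ds+\sqrt{2a_{jt}(Y_s)}\,dB_s$$
on $[0,1]$, with reflection at the endpoints.

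Let $\mathbb B$ be the Banach space of pairs $\theta=(a,b)\in W^{4,\infty}\times W^{3,\infty}$ for which $c:=a'-b$ vanishes at $0$ and $1$. This boundary condition holds under the usual convention that $b$ and $a'$ vanish there. Put
$$\Theta=\{\theta\in\mathbb B:a>0\},\qquad \Theta_R=\{\theta\in\mathbb B:\|\theta\|_{\mathbb B}\le R,\ a\ge1/R\}.$$
The causal model is
$$\theta_{jt}=(a_{jt},b_{jt})=\mu_j^\top w_t=\sum_{k=1}^r\mu_{jk}w_{kt}\in\Theta,\qquad w_{kt}\in\mathbb B. \tag{1}$$
The number $r$ is known. Loadings and factors are unknown, and factors of different periods are unrelated.

**Assumption 1.** (i) $J=2r+1$, and after any one control is deleted, the loadings of the other $2r$ split into two bases of $\mathbb R^r$. (ii) The pre-treatment factors $w_{11},\dots,w_{r1}$ are linearly independent.

Part (i) is the row-deletion condition of Anderson and Rubin (1956) from factor analysis. With more controls, it suffices to use $2r+1$ that satisfy it. The treated loading is restricted only by (1).

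Let $\mathcal H=\{f\in H^3(0,1):f'(0)=f'(1)=0\}$. After one period of the dynamics, every distribution has a density in $\mathcal H$. Call a random element of a Hilbert space *diffuse* if it is an almost surely convergent series $x+\sum_k\xi_ke_k$, where $x$ and the $e_k$ are fixed, the $e_k$ have dense span, and the $\xi_k$ are independent with Lebesgue densities.

**Assumption 2.** The densities at date $0$ are $X_j/\int X_j$, where $X_1,\dots,X_{J+1}$ are independent, nonnegative and diffuse in $\mathcal H$.

This makes "almost all initial distributions" precise. For example, start from any positive densities in $\mathcal H$. Add to each an independent series $\sum_{k\ge0}\xi_k\cos(k\pi y)$, with $\xi_k$ uniform on $[-\epsilon2^{-k},\epsilon2^{-k}]$ and $\epsilon$ arbitrarily small. Loadings and factors are not random.

## 3 The method

### 3.1 Regular models

Within a period, distribution functions satisfy $\partial_sF=aF''+cF'$. Let $\omega(y)=y(1-y)$, and let $g_j$ be the density of control $j$ at the end of the period. Define the $J\times2r$ matrix
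$$\mathbf G(y)=\Big[\ \mu_j^\top\,g_j'(y)/\omega(y),\quad \mu_j^\top\,g_j(y)\ \Big]_{j\ge2},$$
extended to the endpoints by continuity. If $\partial_sF$ were observed, $\mathbf G(y)$ would be the design matrix of a regression for the factors at $y$. For a set $I$ of $2r$ controls, let $d_I(y)$ be the determinant of the rows in $I$.

Call $d_I$ *$R$-regular* if $|d_I|+|d_I'|\ge1/R$ on $[0,1]$ and $|d_I|\ge 1/R$ at both endpoints. Call it *regular* if this holds for some $R$, that is, if all its zeros are simple and interior.

A *candidate* consists of loadings and factors satisfying (1), together with arbitrary initial distributions on $[0,1]$. It is regular, or $R$-regular, if all its determinants $d_I$ in period $1$ are. This can be checked from the candidate alone.

### 3.2 Synthetic laws of motion

**Definition 1.** The method has three steps.

1. Find a regular candidate that reproduces all distributions at dates $0$ and $1$. Choose weights with $\theta_{11}=\sum_{j\ge2}\lambda_j\theta_{j1}$.
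2. For each $t\ge2$, keep the loadings and find factors that carry $F_{j,t-1}$ to $F_{jt}$ for every control.
3. Evolve $F_{11}$ forward with the coefficients $\sum_{j\ge2}\lambda_j\theta_{jt}$.

### 3.3 Comparison with existing methods

If $\mu_{j1}=1$ for all units, the weights sum to one. They can be chosen nonnegative exactly when $\mu_1$ lies in the convex hull of the control loadings. If the drift is constant and the barriers are negligible, changes in means follow the classical factor model.

Like changes-in-changes, the method learns an evolution from the controls and applies it to the treated distribution. Here that evolution changes individual ranks and differs across units. The treated distribution need not resemble any average of the control distributions.

## 4 Identification of the counterfactual distribution

**Theorem 1.** *Fix any model (1) that satisfies Assumption 1, and let Assumption 2 hold. Almost surely:*

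*(a) the true model is regular;*

*(b) every regular candidate that reproduces the observed distributions has $\tilde\theta_{jt}=\theta_{jt}$ for all units $j$ and all periods $t$.*

*Hence Definition 1 returns the true counterfactual distributions.*

*If the loadings are known, date $0$, Assumption 1(ii) and the restriction to regular candidates can be dropped. Assumption 2 is then imposed at date $1$, and (b) holds for $t\ge2$.*

Candidates need not be close to the truth, and there is no condition on the length of a period. Since drift and volatility are identified, so are individual transition probabilities and measures of mobility, although no individual is observed twice. When all units share one law of motion, three controls and one pre-treatment date suffice.

**Theorem 2.** *Let $r\ge1$ and $J=2r$. Suppose that the loadings are known, that $\mu_{j1}=1$ for all units, and that the control loadings split into two bases.*

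*There are a smooth $\theta^*\in\Theta$ and a nonempty, relatively open set of tuples of positive densities in $\mathcal H^{2r}$ with the following property. If $\theta_{j2}=\theta^*$ for all $j$ and the control densities at date $1$ lie in this set, then other factors produce the same control distributions at date $2$ and give $\tilde\theta_{12}\ne\theta^*$.*

*The two counterfactuals differ almost surely when the treated density at date $1$ is as in Assumption 2.*

The ambiguity persists under perturbation, so no genericity assumption on the distributions removes it. For every $r$, the number $2r+1$ is the smallest that works for all coefficients.

## 5 Implementation with estimated distributions

Fix the realized initial densities. Let $\mathcal K_R$ be the set of $R$-regular candidates with $|\tilde\mu_j|\le R$, $\|\tilde w_{kt}\|_{\mathbb B}\le R$ and $\tilde\theta_{jt}\in\Theta_R$. This set is compact, and by Theorem 1 it contains the true model for all large $R$. Write $\tilde F_{jt}$ for the distribution functions that a candidate generates, and put
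$$\operatorname{dist}(\tilde F,F)=\max_{(j,t)\text{ observed}}\|\tilde F_{jt}-F_{jt}\|_{L^2}.$$

**Theorem 3.** *Under Assumptions 1 and 2, almost surely, for every $R$ there is $C<\infty$ such that all candidates in $\mathcal K_R$ satisfy*
$$\max_{t\ge2}W_2(\tilde F_{1t},F_{1t})\le C\operatorname{dist}(\tilde F,F).$$

Here $W_2$ is the $L^2$ distance between quantile functions. The constant depends on $R$ and on the true model.

Suppose each of the $L$ observed cells $(j,t)$ supplies at least $n$ independent draws, with empirical distribution function $\hat F_{jt}$. Dependence between cells is unrestricted.

**Corollary 1.** *In the setting of Theorem 3, let $\mathcal K_R$ contain the true model. For $\alpha\in(0,1)$ put $\epsilon_n=\sqrt{\log(2L/\alpha)/(2n)}$. With probability at least $1-\alpha$, both of the following hold.*

*(a) Every minimizer of $\operatorname{dist}(\tilde F,\hat F)$ over $\mathcal K_R$ has $\max_{t\geq2}W_2(\tilde F_{1t},F_{1t})\le2C\epsilon_n$.*

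*(b) The counterfactuals of the candidates in $\mathcal K_R$ with $\operatorname{dist}(\tilde F,\hat F)\le\epsilon_n$ include the true one, and all lie within $2C\epsilon_n$ of it.*

The confidence set in (b) does not require knowledge of $C$, and no bandwidth has to be chosen.

## 6 Illustration

Let two controls start at $0$ and $1$, and let the treated unit start at $1/2$. Quantile averaging with equal weights fits perfectly. Let all individuals follow reflected Brownian motion with a small volatility $\sigma$.

One period later, the control outcomes are approximately $\sigma|Z|$ and $1-\sigma|Z|$, with $Z$ standard normal. By the triangle inequality, their quantile average has standard deviation at most $(\sqrt{1-2/\pi}+o(1))\sigma$. The true counterfactual has standard deviation $(1+o(1))\sigma$.

Quantile averaging therefore understates dispersion by at least 39 percent, and a policy with no effect appears to raise inequality. By continuity, the bias persists for nearby smooth densities. With a third control and generic densities, Theorem 1 recovers the counterfactual exactly.

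## 7 Conclusion

Synthetic control weights can be applied to drift and volatility even when only cross-sections are observed. This takes $2r+1$ controls, and the counterfactual quantile function is then estimable at the parametric rate.

The results assume a bounded scalar outcome and coefficients that are constant in time within each period. With unknown loadings, uniqueness is proved among regular candidates. The constant in Theorem 3 is not uniform over models. The estimator solves a nonconvex problem, whose computation we have not studied.

## Appendix A. Proofs

### A.1 Notation and a smoothing estimate

We represent $\theta$ by the pair $(\omega a,c)$, which is linear and injective in $\theta$. All norms of coefficients other than $\|\cdot\|_{\mathbb B}$ refer to this pair. Constants are uniform over $\Theta_R$.

Let $m=\exp(-\int_0^yc/a)$. The operator $Ap=(ap'+cp)'$ with Neumann conditions is self-adjoint and nonpositive in $L^2(1/m)$. The operator $MF=aF''+cF'=am(F'/m)'$ on $H^2\cap H^1_0$ is self-adjoint and negative definite in $L^2(1/(am))$.

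Over one period, densities evolve by $P_\theta=e^A$, and the resulting density is strictly positive. Distribution functions evolve by
$$F\mapsto F^\theta+e^M(F-F^\theta), \tag{2}$$
where $F^\theta$ has density proportional to $m$. Write $S_\theta f=\int_0^yP_\theta f$.

The domain of $(1-A)^{3/2}$ is $\mathcal H$, and the domain of $A^2$ lies in $H^4$. Thus $P_\theta$ is bounded on $\mathcal H$ with dense range, and Assumption 2 passes to every later date.

For $|\nu|\le2$, let $E^\nu$ be the Hilbert scale with norm $\|\cdot\|_\nu=\|(-M)^{\nu/2}\cdot\|$. We have $E^2=H^2\cap H_0^1$ and $E^0=L^2$. By interpolation and duality, these spaces do not depend on $\theta$, and multiplication by an $H^2$ function is bounded on each. The inclusions between them are compact, and $E^{7/4}\subset C^{1,1/4}$.

Given $\theta,\tilde\theta\in\Theta_R$ and $f\in\mathcal H$, put $p(s)=e^{sA}f$ and $v(s)=(p'(s)/\omega,\,p(s))$. For a pair $\gamma$, define
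$$T_{\tilde\theta,\theta}(f)\gamma=\int_0^1e^{(1-s)\tilde M}\big(\gamma\cdot v(s)\big)\,ds .$$

**Lemma 1.** *Write $T=T_{\tilde\theta,\theta}(f)$.*

*(a) $(S_{\tilde\theta}-S_\theta)f=T(\tilde\theta-\theta)$.*

*(b) $\gamma\cdot v(1)=-\tilde MT\gamma+K\gamma$, where $\|K\gamma\|_{\nu+7/4}\le C\|f\|_{\mathcal H}\|\gamma\|_\nu$ for $-2\le\nu\le0$.*

*(c) $\|T\gamma\|_{L^2}\le C\|f\|_{\mathcal H}\|\gamma\|_{-2}$. For fixed $\gamma\in (E^{-2})^2$, $T\gamma$ is continuous in $\tilde\theta\in\Theta_R$ under uniform convergence.*

*Proof.* The difference $\Delta$ of the two integrated solutions vanishes at $s=0$ and at the endpoints. It satisfies $\partial_s\Delta=\tilde M\Delta+(\tilde a-a)p'+(\tilde c-c)p$. Duhamel's formula gives (a).

Take $\|f\|_{\mathcal H}=1$. The spectral theorem gives $\|p(s)\|_{H^4}\le Cs^{-1/2}$ and $\|\partial_sp(s)\|_{H^4}\le Cs^{-3/2}$. By Hardy's inequality, division by $\omega$ maps $H^3\cap H^1_0$ boundedly to $H^2$. Hence $\|v(1)\|_{H^2}\le C$ and
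$$\|v(s)-v(1)\|_{H^2}\le C(1-s)s^{-1/2}.$$
The identity in (b) holds with
$$K\gamma=e^{\tilde M}(\gamma\cdot v(1))+\int_0^1\tilde Me^{(1-s)\tilde M}\big(\gamma\cdot(v(s)-v(1))\big)\,ds .$$
The norm of $\tilde Me^{(1-s)\tilde M}:E^\nu\to E^{\nu+7/4}$ is at most $C(1-s)^{-15/8}$. Since $(1-s)^{-7/8}s^{-1/2}$ is integrable, (b) follows.

The bound in (c) is (b) with $\nu=-2$. Uniform convergence within $\Theta_R$ implies uniform convergence of $a$ and $c$, and hence convergence of resolvents and semigroups. Continuity follows by dominated convergence for $\gamma\in (L^2)^2$, and then in general by density. ∎

In particular, $\theta\mapsto S_\theta$ is Lipschitz from $(\Theta_R,\|\cdot\|_\infty)$ to the operators $\mathcal H\to L^2$.

**Lemma 2.** *Let $I$ be a set of $2r$ units with $\theta_j,\tilde\theta_j\in\Theta_R$ and $|\mu_j|,\|f_j\|_{\mathcal H}\le R$. Suppose that $d_I$, formed from $\mu_j$ and $g_j=P_{\theta_j}f_j$, is $R$-regular. There are a finite set $\Lambda\subset[0,1]$ and a constant $C$, both depending only on $R$ and $r$, with the following property.*

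*If $\gamma_j=\mu_j^\top\eta+h_j$, where $\eta$ is an $r$-tuple of continuous pairs and $h_j\in (C^2)^2$, and if $T_{\tilde\theta_j,\theta_j}(f_j)\gamma_j=0$ for all $j\in I$, then*
$$\|\eta\|_\infty\le C\Big(\max_\Lambda|\eta|+\sum_{j\in I}\|h_j\|_{C^2}\Big).$$

*Proof.* Arrange $\eta$ as a vector in $\mathbb R^{2r}$. Lemma 1(b) gives
$$(\mathbf G\eta)_j=K_j\gamma_j-h_j\cdot v_j(1),\qquad j\in I. \tag{3}$$
Put $Z=\|\eta\|_\infty+\sum\|h_j\|_{C^2}$. The right side of (3) has $C^{1,1/4}$ norm at most $CZ$. The entries of $\mathbf G$ are bounded in $H^2\subset C^{1,1/4}$, so Cramer's rule gives $\|d_I\eta\|_{C^{1,1/4}}\le CZ$.

At a zero $y_0$ of $d_I$, the product $d_I\eta$ also vanishes. The quotients $d_I\eta/(y-y_0)$ and $d_I/(y-y_0)$ are averages of derivatives, so their $C^{1/4}$ norms are at most $CZ$ and $C$. By $R$-regularity, the second quotient is bounded away from zero on a neighborhood of $y_0$ of fixed size.

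Outside such neighborhoods $|d_I|$ is bounded below. Indeed, if $|d_I(y)|<1/(2R)$, then moving in the direction of decreasing $|d_I|$ reaches a zero within distance $2R|d_I(y)|$.

Thus $\|\eta\|_{C^{1/4}}\le CZ$. A grid $\Lambda$ of mesh $\delta$ gives $\|\eta\|_\infty\le\max_\Lambda|\eta|+C\delta^{1/4}Z$. Take $\delta$ small. ∎

### A.2 Transition operators that differ by finite rank

Fix $\theta\in\Theta$, and put $z(y)=\int_0^ya^{-1/2}$ and $\ell=z(1)$. The eigenfunctions of $-A$ are $mu_n$, with $u_n$ orthonormal in $L^2(m)$ and eigenvalues $\kappa_n$. The Liouville transformation and the standard asymptotics (Levitan and Sargsjan 1991, Chapter 1) give, uniformly in $y$,
$$\kappa_n=(n\pi/\ell)^2+O(1),\qquad u_n=\sqrt{2/\ell}\;a^{-1/4}m^{-1/2}\cos(n\pi z/\ell)+O(1/n). \tag{4}$$

Let $\mathcal R_q$ consist of the rational functions
$$\rho(\zeta)=1+\zeta\,\frac{N(\zeta)}{Q(\zeta)}+\zeta^{-1}\frac{N(\zeta^{-1})}{Q(\zeta^{-1})}$$
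that are positive on the unit circle. Here $N,Q$ are coprime real polynomials with $\deg N<q$, $\deg Q\le q$ and $Q(0)=1$, and $Q$ has no zero in the closed unit disc.

The Fourier coefficients of $\rho$ determine $(N,Q)$. We therefore identify $\mathcal R_q$ with a semialgebraic subset of $\mathbb R^{2q}$. Note that $\mathcal R_0=\{1\}$.

Let $\theta[\rho]$ have the same $a$ as $\theta$, with $c$ replaced by $c+2a\,\partial_y\log\rho(e^{i\pi z/\ell})$. The map $\rho\mapsto\theta[\rho]$ is locally Lipschitz in the supremum norm. Its value at each $y$ is a rational function of $(N,Q)$.

**Lemma 3.** *(a) If $\tilde\theta\in\Theta$ and $S_{\tilde\theta}-S_\theta$ has finite rank $q$, then $\tilde\theta=\theta[\rho]$ for some $\rho\in\mathcal R_q$.*

*(b) A finite-dimensional linear space contains $\theta[\rho]$ for at most countably many $\rho\in\mathcal R_q$.*

*Proof.* (a) Since $\mathcal H$ is dense in $L^2$, the operator $\tilde P-P$ has rank $q$ on $L^2$.

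*Step 1: $\tilde a=a$.* Otherwise, after exchanging roles if necessary, $\beta:=\tilde a(y_0)/a(y_0)<1$ at an interior point $y_0$. Fix $\beta<\beta_1<\beta_2<1$. Choose an interval on which $|\tilde a/a-\beta|\le\epsilon$, and a $(q+1)$-dimensional space of smooth functions $\chi$ compactly supported in it. For $f_n=\chi e^{inz}$,
$$\|(A+n^2)f_n\|=O(n)\|\chi\|,\qquad\|(\tilde A+\beta n^2)f_n\|\le(\epsilon n^2+O(n))\|\chi\|.$$

Let $\Pi_n$ be the spectral projection of $-A$ onto $[\beta_2n^2,\infty)$. Let $\tilde\Pi_n$ be that of $-\tilde A$ onto $[0,\beta_1n^2]$. The spectral theorem gives
$$\|\tilde\Pi_n\Pi_nf_n-f_n\|\le(C\epsilon+o(1))\|f_n\|,$$
with $C$ independent of $\epsilon$. Moreover, $e^{-\tilde A}\tilde\Pi_n$ is bounded, and
$$e^{-\tilde A}\tilde\Pi_n(\tilde P-P)\Pi_n=\tilde\Pi_n\Pi_n+O\big(e^{-(\beta_2-\beta_1)n^2}\big).$$
For small $\epsilon$ and large $n$, this operator is injective on a space of dimension $q+1$. That contradicts the rank bound.

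*Step 2: the drift.* Both operators now have the same $z$ and $\ell$. Put
$$\rho_k=\ell^{-1}\int_0^\ell(m/\tilde m)^{1/2}\cos(k\pi z/\ell)\,dz .$$
The matrix with entries
$$e^{\tilde\kappa_l}\int\tilde u_l\,(\tilde P-P)(mu_k)\,dy=(1-e^{\tilde\kappa_l-\kappa_k})\int\tilde u_lu_km\,dy$$
has rank at most $q$. Set $l=n-i$ and $k=n+1+j$ with $i,j\ge0$ fixed, and let $n\to\infty$. By (4) and the Riemann–Lebesgue lemma, the entry tends to $\rho_{i+j+1}$. Passing to the limit in each minor shows that the Hankel matrix $(\rho_{i+j+1})_{i,j\ge0}$ has rank at most $q$.

Kronecker's theorem (Gantmacher 1959, Chapter XV, §10) then gives $\sum_{k\ge0}\rho_{k+1}\zeta^k=\rho_0N/Q$, with $\deg N<q$, $\deg Q\le q$ and $Q(0)=1$. The $\rho_k$ are absolutely summable, so in lowest terms $Q$ has no zero in the closed disc. Hence $(m/\tilde m)^{1/2}=\rho_0\,\rho(e^{i\pi z/\ell})$ with $\rho\in\mathcal R_q$. Finally, $\tilde c-c=a\,\partial_y\log(m/\tilde m)$.

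(b) A rational function is determined by its values on an arc. So the logarithmic derivatives $\rho'/\rho$ in question lie in a finite-dimensional space of rational functions. Their poles therefore lie in one finite set $\{\zeta_i\}$. Each $\rho$ is a constant times $\prod(\zeta-\zeta_i)^{n_i}$ with integer exponents. The constant is fixed because $\rho$ has mean one on the circle. ∎

### A.3 Consequences of diffuseness

Call a subset of a normed space *$N$-dimensional* if countably many Lipschitz images of subsets of $\mathbb R^N$ cover it. The exceptional events to which we apply Fubini's theorem below are projections of Borel subsets of Polish spaces, so they are universally measurable.

**Lemma 4.** *Let $X$ be diffuse.*

*(a) Let $\mathcal E$ be an $N$-dimensional set of pairs $(D,x')$, where $D$ is a bounded operator of rank greater than $N$ and $x'$ is a vector. Almost surely $DX\ne x'$ for all $(D,x')\in\mathcal E$.*

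*(b) Let $X$ take values in $\mathcal H$, let $\theta\in\Theta$, and let $Y$ be a finite-dimensional linear space of continuous pairs. Almost surely $T_{\theta,\theta}(X)$ is injective on $Y$.*

*Proof.* (a) Split $\mathcal E$ into countably many classes. In each class, the same indices $k_0,\dots,k_N$ and the same integer $n$ satisfy $\|D\sum t_ie_{k_i}\|\ge|t|/n$ for all $t\in\mathbb R^{N+1}$. Condition on the other $\xi_k$.

For each pair in the class, at most one value $t$ of $(\xi_{k_i})_i$ solves $DX=x'$. Subtracting two such equations shows that, on bounded sets of $t$, the solution is Lipschitz in $(D,x')$. The solutions thus form an $N$-dimensional subset of $\mathbb R^{N+1}$, which is Lebesgue null.

(b) For $p_n=mu_n$,
$$T_{\theta,\theta}(p_n)\gamma=\Big(\int_0^1e^{(1-s)M-s\kappa_n}ds\Big)\big(\gamma_1p_n'/\omega+\gamma_2p_n\big),$$
and the operator in parentheses is injective. If the expression vanishes, then $\gamma_1$ vanishes at the zeros of $p_n$, which are simple. Likewise $\gamma_2$ vanishes at a critical point of $p_n$ between any two consecutive zeros.

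By (4), the gaps between these zeros tend to zero. Compactness of the unit sphere of $Y$ shows that $T_{\theta,\theta}(p_n)$ is injective on $Y$ for large $n$.

The Gram determinant of $T_{\theta,\theta}(f)$ on a basis of $Y$ is therefore a nonzero continuous homogeneous polynomial in $f$. It is nonzero at some finite combination of the $e_k$, so it has finitely many zeros on every line in that direction. Fubini's theorem finishes the proof. ∎

### A.4 A single period

Fix a period and suppress $t$. All statements below are invariant under rescaling the densities, so we use the unnormalized diffuse elements $X_j$. Put $g_j=P_{\theta_j}X_j$ and $Y=\operatorname{span}(w_1,\dots,w_r)$. The index $j$ runs over the controls.

**Proposition 1.** *Under Assumptions 1(i) and 2, almost surely:*

*(i) every $d_I$ is regular, and $\mathbf G(y)$ has rank $2r$ for all $y$;*

*(ii) if $\tilde\theta_j=\tilde\mu_j^\top\tilde w\in\Theta$ satisfies $P_{\tilde\theta_j}X_j=g_j$ for all $j$, and all its determinants $\tilde d_I$ are regular, then $\tilde\theta_j=\theta_j$ for all $j$;*

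*(iii) if $\gamma_j=\mu_j^\top\eta+h_j$ with $\eta\in(E^{-2})^{2r}$ and $h_j\in Y$, and $T_{\theta_j,\theta_j}(X_j)\gamma_j=0$ for all $j$, then all $\gamma_j=0$.*

*Proof of (i).* Put $x_j=g_j'/(\omega g_j)$. Then
$$d_I=\Phi_I(x)\prod_{j\in I}g_j,\qquad \Phi_I(x)=\det[x_j\mu_j^\top,\ \mu_j^\top]_{j\in I}.$$
Setting $x_j=1$ on one basis in $I$ and $x_j=0$ on the other shows that $\Phi_I\not\equiv0$.

The polynomial $\Phi_I$ is affine in each variable, so it has no repeated factor. Hence $\{\Phi_I=0,\ \nabla\Phi_I=0\}$ has codimension at least two, and so does
$$\{(x,x'):\Phi_I(x)=0,\ \nabla\Phi_I(x)\cdot x'=0\}.$$
Each variable is absent from one of the $\Phi_I$, so these polynomials have no common factor. Their common zero set also has codimension at least two.

A failure of (i) at an interior point $y$ thus places $(x(y),x'(y))$ in a fixed algebraic set of dimension at most $2J-2$. The jets $(g_j,g_j',g_j'')(y)$ are smooth functions of $y$, $(g_j(y))_j$ and $(x(y),x'(y))$. Failures therefore depend on at most $3J-1$ parameters.

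The linear map from $(X_j)_j$ to these jets is Lipschitz in $y$, since $P_{\theta_j}$ maps into $C^3$. It has rank $3J$, since $P_{\theta_j}$ has dense range in $\mathcal H$. Lemma 4(a), applied in $\mathcal H^J$, excludes all such failures.

At an endpoint, the map to $(g_j'/\omega,g_j)_j$ has rank $2J$, while $d_I=0$ leaves $2J-1$ parameters. The same lemma applies.

*Proof of (ii).* It suffices to treat, for each integer $R$, the alternatives whose loadings and factors are bounded by $R$, with $\tilde\theta_j\in\Theta_R$ and $R$-regular determinants. Let $D_j=S_{\tilde\theta_j}-S_{\theta_j}$ have rank $q_j$. A fitting alternative has $D_jX_j=0$ for all $j$.

*Case 1: some $q_j$ is infinite.* Let $I$ consist of the other controls, and condition on $(X_i)_{i\in I}$. Consider two alternatives $(\mu',w')$ and $(\mu'',w'')$ that fit the units in $I$ and have $R$-regular $d_I$. By Lemma 1(a), Lemma 2 applies with
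$$\eta=w''-w',\qquad h_i=(\mu_i''-\mu_i')^\top w''.$$
On this set of alternatives, the factors are therefore a Lipschitz function of the loadings and of their own values on $\Lambda$.

The possible $D_j$ thus form an $N$-dimensional set for some finite $N$, and this set does not depend on $X_j$. By Lemma 4(a), none of its members of infinite rank annihilates $X_j$.

*Case 2: all $q_j$ are finite and one is positive.* Fix the vector $(q_j)$, and delete a unit of positive rank. For the remaining set $I$ we have $\tilde d_I(0)\ne0$. Laplace expansion shows that $I$ splits into two sets on which the $\tilde\mu_j$ form bases. One of them, say $B$, satisfies
$$2\sum_{k\in B}q_k<\sum_jq_j. \tag{5}$$

Fix $B$. By Lemma 3(a), $\tilde\theta_j=\theta_j[\rho_j]$, where $(\rho_j)_j$ belongs to
$$\mathcal Z=\Big\{(\rho_j)\in\prod_j\mathcal R_{q_j}:\ \theta_j[\rho_j]\in\operatorname{span}(\theta_k[\rho_k]:k\in B)\text{ for all }j\Big\}.$$

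This set is semialgebraic. Indeed, an upper bound on the rank of any subfamily of the $\theta_j[\rho_j]$ means that certain minors of their point values vanish. These minors are rational in the parameters, and by Hilbert's basis theorem finitely many suffice. The span condition is a Boolean combination of such rank bounds.

By Lemma 3(b), the projection of $\mathcal Z$ onto $(\rho_k)_{k\in B}$ has countable fibers. A semialgebraic map with countable fibers preserves dimension, and a semialgebraic set is a finite union of $C^1$ cells (van den Dries 1998, Chapters 4 and 7). So $\mathcal Z$ is $2\sum_Bq_k$-dimensional in our sense.

The operators $\bigoplus_jD_j$ of the alternatives under consideration thus form a set of that dimension. Each has rank $\sum_jq_j$. By (5) and Lemma 4(a), none annihilates $(X_j)_j$.

There are countably many choices of $R$, $(q_j)$ and $B$. Hence almost surely every fitting alternative has all $q_j=0$, and Lemma 3(a) gives $\tilde\theta_j=\theta_j$.

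*Proof of (iii).* Equation (3) holds for all controls, and $Y\subset(E^2)^2$. By (i), $\mathbf G$ has the left inverse $(\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top$, whose entries lie in $H^2$. Two applications of Lemma 1(b) place the components of $\eta$ first in $E^{-1/4}$ and then in $E^{3/2}$. So $\eta$ is continuous.

Fix $j$ and condition on the other controls $I$. By Lemma 2, the continuous solutions $(\eta,h)$ of the equations for $I$ form a finite-dimensional linear space. Thus $\gamma_j$ lies in a finite-dimensional linear space that does not depend on $X_j$. Lemma 4(b) gives $\gamma_j=0$. ∎

### A.5 Proof of Theorem 1

Apply Proposition 1 in every period. Part (i) gives (a).

For a regular candidate that fits, part (ii) gives $\tilde\theta_{j1}=\theta_{j1}$ for the controls. These coefficients span the $r$-dimensional space $Y_1=\operatorname{span}_k(w_{k1})$. Hence the $\tilde w_{k1}$ form a basis of $Y_1$, and $\tilde\theta_{11}\in Y_1$.

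Consider the operators $S_{\theta'}-S_{\theta_{11}}$ with $\theta'\in Y_1\cap\Theta$ and $\theta'\ne\theta_{11}$. They form an $r$-dimensional set. By Lemma 3, those of finite rank are nonzero and countable in number. Applying Lemma 4(a) separately to the finite-rank and infinite-rank operators shows that almost surely none annihilates $X_1$. So $\tilde\theta_{11}=\theta_{11}$.

It follows that $\tilde\mu_j=H\mu_j$ for one invertible matrix $H$ and all units. In later periods the candidate's determinants are therefore nonzero multiples of the true ones, and hence regular. Proposition 1(ii) identifies the control coefficients in those periods.

By Assumption 1(ii), any weights from step 1 of Definition 1 satisfy $\mu_1=\sum\lambda_j\mu_j$. Thus
$$\tilde\theta_{1t}=\sum_j\lambda_j\tilde\theta_{jt}=\sum_j\lambda_j\theta_{jt}=\theta_{1t}.$$
With known loadings, only the last two paragraphs are needed, with $H$ the identity and the weights computed from the loadings. ∎

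### A.6 Proof of Theorem 2

In Steps 1 and 2, rescale the state space to $[0,\pi]$ and the period to a large length $\tau$. This multiplies $a$ by a constant. Put
$$\delta=e^{-3\tau/2},\qquad U=\delta\sin y+\sin2y,\qquad M_a=a\,\partial_y^2$$
with Dirichlet conditions.

*Step 1: there is a smooth $a^*>1$ with $e^{\tau M_{a^*}}U=e^{\tau M_1}U$.*

For continuous $a>0$, the operator $M_a^{-1}$ is compact and self-adjoint for $\langle F,G\rangle=\frac2\pi\int F'G'$ on $H_0^1$, and it is norm-continuous in $a$. The $k$th eigenvalue of $-M_a$ lies between $k^2\min a$ and $k^2\max a$. Let $\Pi_a$ be its first eigenprojection.

For $s\in[1,2]$ and continuous $h$ with $\|h\|_\infty\le\tau^{-2}$, set $\kappa=1+s/\tau$ and $a=\kappa+h$. Define
$$V=\delta^{-1}e^\tau e^{\tau M_a}(1-\Pi_a)U,\qquad\varphi=\sin y+\delta\sin2y-V.$$

As $\tau\to\infty$, the second eigenprojection of $U$ tends to $\sin2y$. The second eigenvalue is $4\kappa+O(\tau^{-2})$, and all later eigenvalues exceed $8$. Uniformly in $(s,h)$, therefore,
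$$V=\delta\big(e^{-4s}\sin2y+o(1)\big),\qquad M_aV=O(\delta),\qquad M_a^2V=O(\delta)$$
in $H_0^1$. In particular, $V$ and $M_aV$ are $O(\delta)$ in $C^2$ and vanish at the endpoints.

Consider the continuous map
$$(s,h)\mapsto\left(\log\frac{\langle U,\varphi\rangle}{\delta\langle\varphi,\varphi\rangle},\ \ \frac{\kappa\varphi-M_aV}{\sin y+4\delta\sin2y}-\kappa\right).$$
Its first component is $\log(5-4e^{-4s})+o(1)$, which lies in $[1,2]$. Its second component is $O(\delta)$ in $C^1$. For large $\tau$, Schauder's theorem gives a fixed point.

At the fixed point $-M_a\varphi=\kappa\varphi$, so $\varphi$ is the first eigenfunction, and $\Pi_aU=\delta e^s\varphi$. Hence
$$e^{\tau M_a}U=\delta e^{-\tau}(\varphi+V)=\delta e^{-\tau}\sin y+e^{-4\tau}\sin2y=e^{\tau M_1}U .$$
Also $a\ge1+\tau^{-1}-\tau^{-2}>1$. If $a\in C^k$, then $V,M_aV\in C^{k+2}$, and the fixed-point equation gives $a\in C^{k+1}$. So $a^*=a$ is smooth.

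*Step 2: the linearization at $a=1$ is injective.*

Suppose a continuous $\alpha$ satisfies
$$\int_0^\tau e^{(\tau-s)M_1}\big(\alpha\,\partial_y^2e^{sM_1}U\big)\,ds=0 .$$
Write $\alpha\sin y=\sum_{l\ge1}\psi_l\sin ly$ and $\psi_0=0$. With $k_i(l)=\int_0^\tau e^{-(\tau-s)l^2-i^2s}ds$, the equation becomes
$$\psi_l=-\beta_l(\psi_{l-1}+\psi_{l+1}),\qquad\beta_l=\frac{4k_2(l)}{\delta k_1(l)} .$$
Direct integration gives $\beta_1\beta_2=16$ and $\sup_{l\ge2}\beta_l=O(\tau\delta)$.

The first two equations give $15\psi_2=\beta_2\psi_3$. Hence $\sup_{l\ge2}|\psi_l|\le O(\tau\delta)\sup_{l\ge2}|\psi_l|$. For large $\tau$ all $\psi_l$ vanish, so $\alpha=0$.

*Step 3: an open set of examples.*

Split the controls into bases $B_1$ and $B_2$. Give the units in $B_1$ the uniform density. Give those in $B_2$ the density proportional to $1+\epsilon U'$, with $\epsilon$ small. Return to the original scale, and let $\theta^*$ and $\theta^0$ have $c=0$ and correspond to $a^*$ and $1$.

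By Step 1, assigning $\theta^*$ to all units gives the same control distributions as assigning $\theta^0$. Both assignments satisfy (1), because $\mu_{j1}=1$. The square matrix $\mathbf G(y)$ is invertible everywhere: $g_j'=0$ on $B_1$, while on $B_2$ the function $g_j'/\omega$ has no zero.

Now vary the starting densities $f=(f_j)$. Let $g_j=P_{\theta^*}f_j$, and form $\mathbf G$ from these densities. Describe unknown factors by $\xi=(a_k,c_k/\omega)_{k\le r}\in C[0,1]^{2r}$, near the value $\xi^0$ that gives $\theta^0$. Let $\tilde\theta_j$ be the resulting coefficients, and let $F_j$ be the distribution function of $f_j$. Following the idea of Kaltenbacher and Rundell (2019), define
$$\Gamma(\xi,f)=\mathbf G^{-1}\Big(\omega^{-1}\tilde M_je^{\tilde M_j}(F_j-F^{\tilde\theta_j})\Big)_j .$$
By (2),
$$\omega\,\mathbf G\,(\Gamma-\xi)=\big(\tilde M_j(S_{\tilde\theta_j}-S_{\theta^*})f_j\big)_j . \tag{6}$$
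So the fixed points of $\Gamma$ fit the controls exactly.

The operator $\tilde M_j:E^2\to L^2$ is linear in $\xi$. The resolvent integral for the semigroup shows that $\tilde M_je^{\tilde M_j}:L^2\to E^2$ is smooth in $\xi$. Division by $\omega$ is compact from $E^2$ to $C[0,1]$. Thus $\Gamma$ and $\partial_\xi\Gamma$ are continuous in $(\xi,f)$, and $\partial_\xi\Gamma$ is compact.

Differentiate (6) at the base point. An element of the kernel of $\partial_\xi\Gamma-\mathrm{Id}$ satisfies $T_{\theta^0,\theta^0}(f_j)\gamma_j=0$ for every control. The equations for $B_1$ force the perturbations of $c$ to vanish. By Step 2, those for $B_2$ then force the perturbations of $a$ to vanish.

The Fredholm alternative and the implicit function theorem give a fixed point near $\xi^0$ for every nearby $f$. Since the $g_j$ are smooth, the bootstrap of Step 1 shows that this fixed point is smooth. So it defines a model (1), and $\tilde\theta_{12}$ is close to $\theta^0\ne\theta^*$.

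By Lemma 3(a), $S_{\tilde\theta_{12}}\ne S_{\theta^*}$. Lemma 4(a) with $N=0$ gives the last claim. ∎

### A.7 Proofs of Theorem 3 and Corollary 1

Give $\mathcal K_R$ the topology of convergence of loadings, uniform convergence of factors, and $L^2$ convergence of initial distribution functions. The generated distribution functions are continuous by (2). The densities at date $1$ are bounded in $H^4$, so they converge in $C^3$, and $R$-regularity is a closed condition. The theorems of Arzelà–Ascoli and Helly show that $\mathcal K_R$ is compact.

*Step 1: stability of the coefficients.* For a candidate, put
$$\epsilon=\operatorname{dist}(\tilde F,F),\qquad\gamma_{jt}=\tilde\theta_{jt}-\theta_{jt},\qquad Z=\sum_{j,t}\|\gamma_{jt}\|_{-2},$$
where the sum includes the treated unit. Let $f_{jt}$ be the true densities. By (2) and Lemma 1(a), every observed cell with $t\geq1$ satisfies
$$\|T_{\tilde\theta_{jt},\theta_{jt}}(f_{j,t-1})\gamma_{jt}\|_{L^2}\le C\epsilon. \tag{7}$$

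We claim that $Z\le C\epsilon$ on $\mathcal K_R$. Otherwise there is a sequence with $Z>0$ and $\epsilon/Z\to0$. Since $Z$ is bounded, $\epsilon\to0$. A subsequence converges to a regular candidate that fits exactly, so Theorem 1 gives $\tilde\theta_{jt}\to\theta_{jt}$.

Choose controls $B$ whose true loadings form a basis. Their candidate loadings eventually form a basis too. Reparametrize each model so that its factors are the coefficients of the units in $B$. Then
$$\gamma_{jt}=\mu_j^\top\eta_t+(\tilde\mu_j-\mu_j)^\top\tilde w_t,\qquad\eta_t=(\gamma_{kt})_{k\in B}.$$
The components of $\tilde w_1$ converge to linearly independent functions. The equation for $t=1$ therefore gives $|\tilde\mu_j-\mu_j|\le CZ$. Pass to a subsequence along which $(\tilde\mu_j-\mu_j)/Z\to\dot\mu_j$.

By Lemma 1(b) and (7), $\mathbf G\eta_t/Z$ is the sum of a term that tends to zero in $E^{-2}$ and a term that is bounded in $E^{-1/4}$. Apply the left inverse of $\mathbf G$. Along a further subsequence, $\eta_t/Z$ converges in $E^{-2}$ to some $\dot\eta_t$. Hence
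$$\gamma_{jt}/Z\to\dot\gamma_{jt}=\mu_j^\top\dot\eta_t+\dot\mu_j^\top w_t,\qquad\sum_{j,t}\|\dot\gamma_{jt}\|_{-2}=1 .$$

By (7) and Lemma 1(c), $T_{\theta_{jt},\theta_{jt}}(f_{j,t-1})\dot\gamma_{jt}=0$ in every observed cell. Proposition 1(iii) gives $\dot\gamma_{jt}=0$ for all controls, so $\dot\eta_t=0$.

Then $\dot\gamma_{11}\in Y_1$, and Lemma 4(b) gives $\dot\gamma_{11}=0$. Hence $\dot\mu_1=0$, and all $\dot\gamma_{1t}$ vanish. This contradicts the normalization and proves the claim.

*Step 2: stability of the counterfactual.* By (2) and Lemma 1(a,c),
$$\|\tilde F_{1t}-F_{1t}\|_{L^2}\le C\|\tilde F_{1,t-1}-F_{1,t-1}\|_{L^2}+C\|\gamma_{1t}\|_{-2}.$$
Induction on $t$ bounds the left side by $C\epsilon$.

The density of $F=F_{1t}$ is at least some $c_0>0$. For each $q\in(0,1)$,
$$\frac{c_0}2\,|\tilde F^{-1}(q)-F^{-1}(q)|^2\le\int|F(y)-q|\,dy,$$
where the integral runs between the two quantiles. Integrating over $q$ and using Fubini's theorem gives $c_0W_2^2(\tilde F,F)\le\|\tilde F-F\|_{L^2}^2$. This proves Theorem 3.

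*The corollary.* Massart's (1990) inequality states that $\Pr(\|\hat F_{jt}-F_{jt}\|_\infty>x)\le2e^{-2nx^2}$. A union bound gives $\operatorname{dist}(\hat F,F)\le\epsilon_n$ with probability at least $1-\alpha$.

On this event the true model belongs to the set in (b), and hence so does every minimizer. Every member of that set has $\operatorname{dist}(\tilde F,F)\le2\epsilon_n$, and Theorem 3 applies. ∎
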